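# An elementary proof of the optimal rate for finite-order density estimators on the circle and the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiadis and Percival showed that spectral kernel density estimators on the circle and the sphere, cut off at an explicit frequency, have pointwise mean squared error of order $n^{-2s/(2s+d)}$ for Hölder densities of regularity $s$. Their proof invokes the corresponding theorem for the infinite series, which rests on heat kernel bounds and on the localization of spectral kernels. We give a short direct proof that uses none of these. The variance follows from orthogonality, and the bias is reduced to a Fourier integral on the line by averaging over rotations. The proof covers every $s>0$ and every admissible symbol, with the original cutoff and the original dependence of the constants.

## 1. Introduction

Suppose that a random direction $X$, in the plane or in space, is observed independently $n$ times, and that its density $f$ is to be recovered under a smoothness assumption alone. This is the problem of *nonparametric density estimation* on the circle $\mathbb S^1$ or the sphere $\mathbb S^2$.

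For the Euclidean theory we refer to [18]. Kernel, orthogonal series and wavelet estimators on spheres and manifolds appear in [10], [11] and [1], respectively. Kernel density estimators (KDEs) generated by functions of a Laplacian were developed, on a large class of metric spaces, in [3, 4]. On $\mathbb S^d$ they are in general infinite series. Georgiadis and Percival [9, Theorem 3.1] found an explicit index at which the series may be stopped without harming the rate.

The argument in [9] bounds the discarded terms and takes the rate itself from [4, Theorem 3.1]. The proof of that theorem combines a Littlewood–Paley decomposition with a pointwise localization theorem for spectral kernels [4, Theorem 2.1]. Localization comes in turn from the functional calculus of [6, 13], which requires Gaussian bounds and Hölder continuity for the heat kernel. On spheres, localization estimates can also be obtained from the Dirichlet–Mehler formula [14]. Both routes establish pointwise decay of a kernel, which is more than the statistical statement asks for.

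*Question:* Can the rate be proved directly, without any localization estimate?

We show that it can. A rotation through the angle $t$ moves every point by at most $t$, so it changes a Hölder function very little. Once averaged over the axis, it acts on spherical harmonics of degree $\ell$ through the factor $\sin((\ell+\frac12)t)$, up to normalization. Fourier inversion therefore represents functions of $\ell+\frac12$ as superpositions of rotations. The estimator involves $\sqrt{\ell(\ell+1)}$ instead of $\ell+\frac12$, and the discrepancy is removed by the same $\mathcal L^2$ inequality that bounds the variance.

Section 2 fixes the setting. Section 3 states the theorem and the three lemmas behind it, and records where the ideas come from. Section 4 concludes, and all proofs are given in Section 5 (the Appendix).

**Notation.** Throughout, $d\in\{1,2\}$ and $\mathbb N_0=\{0,1,\dots\}$. As in [9], $\lfloor a\rfloor$ is the greatest integer strictly below $a$, so that $\lfloor a\rfloor+1\ge a$. The norm of $\mathcal L^p=\mathcal L^p(\mathbb S^d)$ is written $\|\cdot\|_p$. The letter $c$ stands for positive constants that may change from line to line.

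## 2. Background

### 2.1. The two geometries

We equip $\mathbb S^d$ with its length or surface measure $\sigma$, the distance $\rho(x,y)=\arccos\langle x,y\rangle$, and the non-negative Laplacian $L$. Points of $\mathbb S^1$ are identified with their polar angles. For $0<\alpha\le1$ we set
$$
[F]_\alpha:=\sup_{x\ne y}\frac{|F(x)-F(y)|}{\rho(x,y)^\alpha}.
$$

Let $R_{v,t}$ be the rotation of $\mathbb R^3$ through the angle $t$ about the oriented axis $v\in\mathbb S^2$. For continuous $F$ and $t>0$, the *rotation average* is
$$
A_tF(\theta):=\frac{F(\theta+t)+F(\theta-t)}2\quad(d=1),\qquad
A_tF(x):=\frac1{4\pi}\int_{\mathbb S^2}F(R_{v,t}x)\,d\sigma(v)\quad(d=2).
$$
Each of these rotations carries $x$ along an arc of length at most $t$. Hence
$$
|A_tF(x)-F(x)|\le [F]_\alpha\,t^\alpha. \tag{2.1}
$$

### 2.2. Spherical harmonics

We need only the following textbook facts; see [8, Chapter 1]. Put
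$$
\lambda_\ell:=\sqrt{\ell(\ell+d-1)},\qquad \mu_\ell:=\ell+\frac{d-1}2,\qquad \ell\in\mathbb N_0,
$$
so that $\ell\le\lambda_\ell\le\mu_\ell$. The complex space $\mathcal L^2$ is the orthogonal sum of the rotation-invariant spaces $E_\ell=\ker(L-\lambda_\ell^2)$.

On $\mathbb S^1$, the space $E_\ell$ is spanned by $e^{\pm i\ell\theta}$. On $\mathbb S^2$, it has a basis $Y_\ell^m$, $|m|\le\ell$, in which $Y_\ell^m$ depends on the longitude $\phi$ through the factor $e^{im\phi}$. Moreover, on $\mathbb S^2$ it is irreducible: its only rotation-invariant subspaces are $\{0\}$ and $E_\ell$.

The orthogonal projection $\Pi_\ell$ onto $E_\ell$ has the kernel
$$
Z_0=\frac1{2\pi},\quad Z_\ell(\theta,\theta')=\frac{\cos\ell(\theta-\theta')}{\pi}\ \ (\ell\ge1)\quad\text{on }\mathbb S^1,\qquad
Z_\ell(x,y)=\frac{2\ell+1}{4\pi}P_\ell(\langle x,y\rangle)\quad\text{on }\mathbb S^2,
$$
where $P_\ell$ is the Legendre polynomial. The number $\omega_\ell:=Z_\ell(x,x)$ does not depend on $x$, and
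$$
|Z_\ell(x,y)|\le\omega_\ell=\|Z_\ell(x,\cdot)\|_2^2\le\max\{1,\ell\}^{d-1}. \tag{2.2}
$$

For a bounded function $\varphi$ on $[0,\infty)$ and $h>0$, we write
$$
\varphi(h\sqrt L)F:=\sum_{\ell\ge0}\varphi(h\lambda_\ell)\Pi_\ell F.
$$

### 2.3. Hölder densities and their estimators

Given $s>0$, let $k:=\lfloor s\rfloor$ and $\alpha:=s-k\in(0,1]$. Following [4, Definition 2.7], we write $f\in\dot{\mathcal H}^s$ when
$$
\|f\|_{\dot{\mathcal H}^s}:=[L^{k/2}f]_\alpha<\infty.
$$
Powers of $L$ are spectral: $L^0f=f$ and $\Pi_\ell L^{k/2}f=\lambda_\ell^k\Pi_\ell f$. Point values of $f$ refer to its continuous version, whose existence will also come out of the proof.

As in [9], an even function $g:\mathbb R\to\mathbb R$ is an *$s$-admissible symbol* if there are an integer $\tau>d+s$ and numbers $r>\tau+d$, $C_\tau>0$ such that $g\in\mathcal C^\tau(\mathbb R)$ and
$$
g(0)=1,\qquad g^{(\nu)}(0)=0\quad(1\le\nu\le\tau), \tag{2.3}
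$$
$$
|g^{(\nu)}(u)|\le C_\tau(1+|u|)^{-r}\qquad(u\in\mathbb R,\ 0\le\nu\le\tau). \tag{2.4}
$$

Let $X_1,\dots,X_n$ be independent with density $f$. The KDE with bandwidth $h$ and order $N\in\mathbb N_0\cup\{\infty\}$ is
$$
\widehat f_N(x):=\frac1n\sum_{j=1}^nK_N(x,X_j),\qquad K_N:=\sum_{\ell=0}^Ng(h\lambda_\ell)Z_\ell. \tag{2.5}
$$
Its mean squared error at $x$ is $\mathrm{MSE}(\widehat f_N)(x):=\mathbb E_f\big[(\widehat f_N(x)-f(x))^2\big]$.

## 3. The optimal rate through rotation averages

For $N=N_s$, the following statement is Theorem 3.1 of [9].

**Theorem 3.1.** *Let $s>0$, let $f\in\mathcal L^\infty\cap\dot{\mathcal H}^s$ be a density on $\mathbb S^d$, $d\in\{1,2\}$, and let $g$ be $s$-admissible. For $n\ge1$, put $h=n^{-1/(2s+d)}$ and*
$$
N_s:=\Big\lfloor \big(d\pi(r-d)\big)^{-\frac1{r-d}}\;n^{\frac{s+r}{(2s+d)(r-d)}}\Big\rfloor+1. \tag{3.1}
$$
*Then, for every order $N$ with $N_s\le N\le\infty$,*
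$$
\sup_{x\in\mathbb S^d}\mathrm{MSE}(\widehat f_N)(x)\le c\,\max\big\{\|f\|_\infty,\|f\|_{\dot{\mathcal H}^s}^2\big\}\,n^{-2s/(2s+d)},
$$
*where $c$ depends only on $d$, $s$, $\tau$ and $C_\tau$.*

Three lemmas lead to this theorem. The first takes the place of kernel localization in the variance.

**Lemma 3.2.** *Let $0<h\le1$ and $|a_\ell|\le B(1+h\ell)^{-d-1}$ for all $\ell\in\mathbb N_0$. Then $K=\sum_\ell a_\ell Z_\ell$ converges absolutely and uniformly, and*
$$
\|K(x,\cdot)\|_2^2\le 2B^2h^{-d},\qquad x\in\mathbb S^d.
$$
*In particular, for $F\in\mathcal L^2$ the series $\sum_\ell a_\ell\Pi_\ell F$ converges uniformly to a continuous function bounded by $\sqrt2\,Bh^{-d/2}\|F\|_2$.*

The second computes the rotation averages. Put
$$
\chi(u):=\cos u\quad(d=1),\qquad \chi(u):=\frac{\sin u}{u}\quad(d=2),
$$
with $\chi(0)=1$. In both cases $|\chi|\le1$.

**Lemma 3.3.** *For continuous $F$, $t>0$ and $\ell\in\mathbb N_0$,*
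$$
\chi(\mu_0t)\,\Pi_\ell A_tF=\chi(\mu_\ell t)\,\Pi_\ell F.
$$

The third follows from the first two and controls the bias at a single scale.

**Lemma 3.4.** *Let $\psi:[0,\infty)\to\mathbb R$ be of class $\mathcal C^{d+1}$ on $(0,\infty)$, with $\psi(0)=0$ and*
$$
|\psi^{(\nu)}(u)|\le M\min\{u^{d+1-\nu},u^{-d-1}\}\qquad(u>0,\ 0\le\nu\le d+1). \tag{3.2}
$$
*If $0<\alpha\le1$, $[F]_\alpha<\infty$ and $0<h\le1$, then, with an absolute constant $c$,*
$$
\|\psi(h\sqrt L)F\|_\infty\le cM[F]_\alpha h^\alpha.
$$

**Remark 3.1.** (a) The choice $N=\infty$ gives the case $\mathbb S^1,\mathbb S^2$ of [4, Theorem 3.1]. Thus the result on which [9] relies is proved here along the way.

(b) The hypothesis $r>\tau+d$ enters only through the weaker inequality $r\ge d+1$. Theorem 3.1 therefore holds under that condition as well.

(c) Like the theorem of [9], Theorem 3.1 is an upper bound. For the lower bound behind the word "optimal", [9] refers to [1, Theorem 11], which we neither use nor reprove.

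(d) The individual ideas have well-known sources.

- The estimate of the discarded terms is that of [9]. Factoring out $L^{k/2}$ and summing over dyadic scales follows [4, Proposition 3.5], although we telescope $g$ itself and need no partition of unity.
- Bounding the variance by orthogonality is standard for series estimators; see [11, 18].
- Lemma 3.3 is the classical character formula for the average over a conjugacy class, familiar from random rotations [12, 16]. For group methods in approximation and multiplier theory see [5, 15, 17]. The lemma plays the role that the Dirichlet–Mehler formula has in [14], where the frequencies $\mu_\ell$ also appear.
- Building functions of a Laplacian from wave operators by Fourier inversion is the method of [2], and is related to the transference principle of [7].

What we add is the combination of these ideas with an $\mathcal L^2$ comparison of $\lambda_\ell$ and $\mu_\ell$, which makes pointwise decay of the kernels unnecessary.

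## 4. Conclusion

The rate of the finite-order estimators of [9] follows from the facts in Section 2.2, together with Fourier inversion and Plancherel's theorem on the line. No heat kernel estimate, localization theorem or asymptotic formula for Legendre polynomials is needed. The simplification comes from the symmetry of $\mathbb S^1$ and $\mathbb S^2$, so it does not replace the theory of [3, 4] on general metric spaces.

## 5. Appendix

### 5.1. Proofs of the lemmas

**Proof of Lemma 3.2.** We may take $B=1$. By (2.2) and $h\le1$, we have $\omega_\ell\le h^{1-d}(1+h\ell)^{d-1}$. Hence
$$
\sum_{\ell\ge0}\omega_\ell|a_\ell|^2\le\sum_{\ell\ge0}\omega_\ell|a_\ell|\le h^{1-d}\sum_{\ell\ge0}(1+h\ell)^{-2}\le h^{1-d}(1+h^{-1})\le2h^{-d}.
$$
The second sum dominates the series for $K$, and the first equals $\|K(x,\cdot)\|_2^2$ by orthogonality. The last assertion follows by integrating against $F$ and applying the Cauchy–Schwarz inequality. ∎

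**Proof of Lemma 3.3.** Rotations act unitarily on $\mathcal L^2$ and preserve $E_\ell$, so they commute with $\Pi_\ell$. So does their average $A_t$, and it is enough to compute $A_t$ on $E_\ell$.

*Case $d=1$.* Here $\mu_\ell=\ell$ and $A_te^{\pm i\ell\theta}=\cos(\ell t)e^{\pm i\ell\theta}$, as required.

*Case $d=2$.* For every rotation $Q$ we have $QR_{v,t}Q^{-1}=R_{Qv,t}$, so $A_t$ commutes with all rotations. An eigenspace of $A_t$ in $E_\ell$ is then rotation-invariant, and hence equal to $E_\ell$. Thus $A_t$ acts on $E_\ell$ as a scalar, namely its trace divided by $\dim E_\ell=2\mu_\ell$.

Each $R_{v,t}$ is conjugate to the rotation through $t$ about the north pole, which multiplies $Y_\ell^m$ by $e^{imt}$. All these rotations, and therefore $A_t$, have trace $\sum_{|m|\le\ell}e^{imt}$ on $E_\ell$. Summing the geometric progression gives
$$
\chi(\mu_0t)\cdot\frac1{2\mu_\ell}\sum_{|m|\le\ell}e^{imt}
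=\frac{\sin(t/2)}{\mu_\ell t}\sum_{|m|\le\ell}e^{imt}
=\frac{\sin(\mu_\ell t)}{\mu_\ell t}=\chi(\mu_\ell t).\qquad∎
$$

**Proof of Lemma 3.4.** We may take $M=1$. Fix $x\in\mathbb S^d$. Since $\psi(h\sqrt L)$ annihilates constants, we may also assume $F(x)=0$. By (3.2) we have $|\psi(u)|\le 8(1+u)^{-d-1}$, so Lemma 3.2 shows that the spectral series below converge uniformly.

*Step 1: a Fourier integral for $\psi$.* The function $\Psi(u):=u^{d-1}\psi(|u|)$, $u\in\mathbb R$, is even for $d=1$ and odd for $d=2$. By (3.2), its derivatives of orders $0,\dots,d$ tend to zero at the origin, and
$$
|\Psi^{(\nu)}(u)|\le c(1+|u|)^{-2}\qquad(u\neq0,\ 0\le\nu\le d+1).
$$
Thus $\Psi$ is continuous and integrable, and its weak derivatives up to order $d+1$ have $\mathcal L^2(\mathbb R)$ norm at most $c$. Define
$$
w(t):=\frac2\pi\int_0^\infty\Psi(u)\cos(ut)\,du\quad(d=1),\qquad
w(t):=\frac2\pi\int_0^\infty\Psi(u)\sin(ut)\,du\quad(d=2).
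$$
Up to a constant factor, $w$ is the Fourier transform of $\Psi$. The Cauchy–Schwarz inequality, with $\int_0^\infty(1+t)^{-2}dt=1$, and Plancherel's theorem give
$$
\int_0^\infty(1+t)^d|w(t)|\,dt\le\Big(\int_0^\infty(1+t)^{2d+2}|w(t)|^2dt\Big)^{1/2}\le c. \tag{5.1}
$$
Fourier inversion therefore applies. After division by $u^{d-1}$ it reads
$$
\psi(u)=\int_0^\infty t^{d-1}w(t)\chi(ut)\,dt \tag{5.2}
$$
for $u>0$, and by continuity also for $u=0$.

*Step 2: the frequencies $\mu_\ell$.* We claim that, everywhere on $\mathbb S^d$,
$$
\sum_{\ell\ge0}\psi(h\mu_\ell)\Pi_\ell F=\int_0^\infty t^{d-1}w(t)\,\chi(\mu_0ht)\,A_{ht}F\,dt.
$$
Both sides are continuous functions, the right one by (5.1) and dominated convergence. By Fubini's theorem, Lemma 3.3 and (5.2), they have the same projection onto each $E_\ell$. This proves the claim.

We evaluate at $x$, where $|A_{ht}F(x)|\le[F]_\alpha(ht)^\alpha$ by (2.1). Since $\alpha\le1$, (5.1) yields
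$$
\Big|\sum_{\ell\ge0}\psi(h\mu_\ell)\Pi_\ell F(x)\Big|\le[F]_\alpha h^\alpha\int_0^\infty t^{d-1+\alpha}|w(t)|\,dt\le c[F]_\alpha h^\alpha. \tag{5.3}
$$
For $d=1$ we have $\lambda_\ell=\mu_\ell$, and the lemma is proved.

*Step 3: from $\mu_\ell$ to $\lambda_\ell$ when $d=2$.* Now $\mu_\ell^2-\lambda_\ell^2=\frac14$, and (3.2) gives $|\psi'(u)|\le8u(1+u)^{-3}$. Consequently, for all $\ell\in\mathbb N_0$,
$$
|\psi(h\lambda_\ell)-\psi(h\mu_\ell)|\le8(1+h\ell)^{-3}\int_{h\lambda_\ell}^{h\mu_\ell}u\,du=h^2(1+h\ell)^{-3}.
$$
Also $\|F\|_\infty\le\pi[F]_\alpha$, because $F(x)=0$. Lemma 3.2 with $B=h^2$ then gives
$$
\Big|\sum_{\ell\ge0}\big(\psi(h\lambda_\ell)-\psi(h\mu_\ell)\big)\Pi_\ell F(x)\Big|\le\sqrt2\,h\,\|F\|_2\le c[F]_\alpha h^\alpha.
$$
Adding this to (5.3) completes the proof. ∎

### 5.2. Proof of Theorem 3.1

Constants may now depend on $d$, $s$, $\tau$ and $C_\tau$. Note that $0<h\le1$ and $(nh^d)^{-1}=h^{2s}=n^{-2s/(2s+d)}$. By (2.5), the bias is
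$$
\mathbb E_f\widehat f_N-f=\big(g(h\sqrt L)f-f\big)-\sum_{\ell>N}g(h\lambda_\ell)\Pi_\ell f. \tag{5.4}
$$
We estimate the variance and then the two terms in (5.4).

*The variance.* By (2.4), Lemma 3.2 applies to $K_N$ with $B=C_\tau$. Independence gives
$$
\operatorname{Var}\widehat f_N(x)\le\frac1n\int_{\mathbb S^d}K_N(x,y)^2f(y)\,d\sigma(y)\le\frac{2C_\tau^2\|f\|_\infty}{nh^d}=2C_\tau^2\|f\|_\infty h^{2s}. \tag{5.5}
$$

*The discarded terms.* Since $f$ is a density, (2.2) gives $|\Pi_\ell f|\le\ell^{d-1}$ for $\ell\ge1$. By (3.1), $N_s^{d-r}\le d\pi(r-d)h^{s+r}$. Therefore
$$
\sum_{\ell>N}|g(h\lambda_\ell)\Pi_\ell f(x)|\le C_\tau h^{-r}\sum_{\ell>N_s}\ell^{d-1-r}\le C_\tau h^{-r}\frac{N_s^{d-r}}{r-d}\le d\pi C_\tau h^s. \tag{5.6}
$$

*The smoothing error.* Write $s=k+\alpha$ as in Section 2.3. The integer $\tau$ exceeds $d+k$, so $\tau-k\ge d+1$. Set
$$
D(u):=g(u)-g(2u),\qquad \psi(u):=u^{-k}D(u)\quad(u>0),\qquad\psi(0):=0.
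$$
By (2.3), $D$ and its derivatives up to order $\tau$ vanish at the origin. Taylor's formula and (2.4) give
$$
|D^{(\nu)}(u)|\le c\min\{u^{\tau-\nu},u^{-d-1}\}\qquad(u>0,\ 0\le\nu\le\tau).
$$
For $\nu\le d+1$, the Leibniz rule then bounds $|\psi^{(\nu)}(u)|$ by $cu^{\tau-k-\nu}\le cu^{d+1-\nu}$ when $u\le1$, and by $cu^{-d-1}$ when $u\ge1$. Thus (3.2) holds with $M=c$.

Since $D(\delta\lambda_\ell)=\delta^k\psi(\delta\lambda_\ell)\lambda_\ell^k$ for every $\ell$, Lemma 3.4 applied to $F=L^{k/2}f$ shows that, for $0<\delta\le1$,
$$
\|g(\delta\sqrt L)f-g(2\delta\sqrt L)f\|_\infty=\delta^k\|\psi(\delta\sqrt L)L^{k/2}f\|_\infty\le c\,\delta^s\|f\|_{\dot{\mathcal H}^s}.
$$
Taking $\delta=2^{-j}h$, $j\ge1$, we see that the continuous functions $g(2^{-j}h\sqrt L)f$ converge uniformly as $j\to\infty$. They also converge to $f$ in $\mathcal L^2$, by Parseval's identity and dominated convergence, because $g$ is bounded and continuous with $g(0)=1$. Their uniform limit is therefore the continuous version of $f$. Summing the telescoping series, we obtain
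$$
\sup_{x\in\mathbb S^d}|g(h\sqrt L)f(x)-f(x)|\le c\|f\|_{\dot{\mathcal H}^s}\sum_{j\ge1}(2^{-j}h)^s\le c\|f\|_{\dot{\mathcal H}^s}h^s. \tag{5.7}
$$

The mean squared error is the variance plus the squared bias. By (5.4)–(5.7),
$$
\sup_{x\in\mathbb S^d}\mathrm{MSE}(\widehat f_N)(x)\le c\big(\|f\|_\infty+\|f\|_{\dot{\mathcal H}^s}^2+1\big)n^{-2s/(2s+d)}.
$$
Finally, $1=\int f\,d\sigma\le4\pi\|f\|_\infty$, and the theorem follows. ∎
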